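# Automata Learning with a Context-Free Teacher: Termination Is Undecidable Even Without Blanks

Claude

*Autonomous unpublished manuscript*

## Abstract

An incomplete teacher labels some words positive, some negative, and leaves the rest blank. Moeller et al. gave a learner, using membership and Validity queries, that terminates whenever a finite automaton separates the two example sets. For context-free example sets the existence of a separator is undecidable, and the known proofs rely on blanks. We show that it stays undecidable without them: no algorithm decides whether a language is regular, even when given context-free grammars for both the language and its complement. For such pairs of grammars, equivalence is also undecidable, the size of the minimal DFA has no computable bound, and deciding whether $n$ states suffice ($n$ in binary) is EXPTIME-complete.

We also address the question of Moeller et al. about queries weaker than Validity. Their Distinguish query allows termination exactly when both example sets are regular, and it is undecidable for one fixed context-free teacher without blanks. Among queries that ask for a finite witness, any interface that guarantees termination on all separable teachers expresses Validity on them, once finitely many labels are fixed.

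**Keywords and phrases** Finite Automata, Active Learning, Regular Separability, Self-Verifying Pushdown Automata

## 1 Introduction

Active learning builds a finite automaton from the answers to queries. In Angluin's $\mathtt{L}^\star$ algorithm [1], the Teacher classifies every word. In the iMAT framework of Moeller et al. [19], the Teacher holds disjoint sets $L_+$ and $L_-$ of examples and returns a blank for all other words. The Learner seeks a DFA that accepts $L_+$ and rejects $L_-$, and tests its guesses with Validity queries. The algorithm $\mathtt{L}^\star_\square$ of [19] finds a smallest such DFA, provided that one exists.

The example sets in iMAT need not be regular. This matters because a Validity query only requires two disjointness tests against a regular language, so any two disjoint context-free grammars implement a Teacher. However, one cannot tell in advance whether learning from this Teacher will terminate, since regular separability of context-free languages is undecidable [23, 13].

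It is natural to blame the blanks. The known reductions label words that resemble computations of a machine and leave the others unlabelled. They even work for visibly pushdown languages [15]. For those languages, and for all deterministic context-free languages, removing the blanks makes the problem decidable, because it becomes the regularity problem solved by Stearns [22]. The classical proof that regularity of a single grammar is undecidable [3] does not settle the general case either. It derives from the undecidability of universality, which is easy to decide once a grammar for the complement is supplied.

This paper shows that the problem is undecidable with no blanks at all. We classify every word by the parity of the step at which it first departs from a computation of a given machine. Finding the *first* error appears to require checking all earlier steps, which a pushdown automaton cannot do. We show that checking half of them is enough, if the automaton also keeps a log from which it can refute any one of the others.

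We then consider the role of the queries. Moeller et al. proposed a Distinguish query as a simpler replacement for Validity, and proved termination for finite example sets. They asked whether some query weaker than Validity guarantees termination in general [19, Section 7].

Our contributions are as follows:

1. We turn a machine into two complementary context-free grammars whose languages are regular if the machine halts, and inherently ambiguous otherwise (Sections 3–5). Regularity and equivalence are therefore undecidable for complementary grammars. To our knowledge, both problems were open.
2. For complementary grammars of size $g$, we show that $\mathtt{L}^\star$ decides whether $n$ states suffice in time polynomial in $g$ and $n$, and that no algorithm does so in time $n^{o(1)}g^{O(1)}$ (Sections 2.2 and 5.2).
3. We show that Distinguish allows termination exactly when both example sets are regular. We also exhibit a context-free language with context-free complement whose Myhill–Nerode equivalence is undecidable. It follows that Distinguish and Validity are incomparable (Section 6).
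4. We answer the question of [19] for queries that ask for a finite witness. Any such interface that guarantees termination expresses Validity on separable teachers, once finitely many labels are fixed (Section 7).

## 2 The iMAT Framework

### 2.1 Teachers and Queries

Fix a finite alphabet $\Sigma$. We write $\varepsilon$ for the empty word and $w^R$ for the reversal of $w$. For a language $L$, we write $s \equiv_L s'$ if $se \in L \iff s'e \in L$ for all words $e$.

▶ **Definition 1** (Teacher). *A* teacher *is a map $T\colon \Sigma^* \to \{+,-,\square\}$. We identify it with its pair of example sets $L_+ = T^{-1}(+)$ and $L_- = T^{-1}(-)$. A DFA is* valid *for $T$ if it accepts every word of $L_+$ and no word of $L_-$. The teacher is*

- separable *if some DFA is valid for it;*
- regular *if $L_+$ and $L_-$ are both regular;*
- complete *if it never takes the value $\square$.*

A complete teacher is separable if and only if it is regular. We use the three queries of [19].

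**Membership:** Given $w$, return $T(w)$.

**Validity:** Given a DFA, return an example that it misclassifies, or None if it is valid.

**Distinguish:** Given words $s,s'$ and a finite exclusion set $E$, return some $e \notin E$ with $T(se) \neq T(s'e)$, or None if there is no such $e$.

The learner $\mathtt{L}^\star_\square$ terminates on every separable teacher [19, Theorem 11]. It stops only after a successful Validity query, so it terminates on no other teacher. For a complete teacher, Validity is Angluin's equivalence query, and $\mathtt{L}^\star$ also terminates exactly when the teacher is separable.

### 2.2 Context-Free Teachers

A *context-free teacher* is given by context-free grammars for $L_+$ and $L_-$. Its *size* is their total size. Membership is decided by parsing. For Validity, we intersect each grammar with the appropriate regular language [3] and compute the length of a shortest word, if there is one. This takes polynomial time, and the word itself can be produced in time polynomial in the input and in its length.

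Throughout, completeness is a promise. Saying that a problem about complete context-free teachers is undecidable means that no algorithm answers correctly on all complementary pairs of grammars. Our reductions only output such pairs.

▶ **Proposition 2.** *Given a complete context-free teacher of size $g$ and a number $n$, one can decide whether $L_+$ has a DFA with at most $n$ states in time polynomial in $g$ and $n$.*

**Proof.** Run $\mathtt{L}^\star$ with shortest counterexamples, and answer yes if a hypothesis is accepted. Answer no as soon as the observation table has more than $n$ distinct rows, since these represent distinct classes of $\equiv_{L_+}$. Also answer no if a shortest counterexample has length at least $2n$, since two inequivalent DFAs with at most $n$ states differ on a shorter word. With these cutoffs, the analysis of [1] gives a polynomial bound. ◀

## 3 Classifying Words by Their First Error

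We use machines with a queue. Their useful feature is that the current memory contents can be recovered from the list of past operations by counting.

### 3.1 Queue Machines

A *tape* is a word $X = \circ^d x$ with $d \geq 0$ and $x \in \{0,1\}^*$. The word $x$ is the queue, and each $\circ$ marks a letter that has been removed. Let $\mathrm{front}(X)$ be the first letter of $x$, or $\bot$ if $x$ is empty. There are three operations. For $\sigma \in \{0,1\}$, the operation $\mathsf{enq}_\sigma$ appends $\sigma$. The operation $\mathsf{deq}$ overwrites the first letter of $x$ with $\circ$, and is undefined if $x$ is empty.

▶ **Definition 3** (Queue machine). *A* queue machine *$M$ has a finite input alphabet $I$ disjoint from $\{0,1,\circ\}$, a finite set of states of which some are* halting*, and a non-halting initial state $q_0$. Its transition function $\delta$ maps each triple $(q,f,\iota)$, with $q$ non-halting, $f \in \{0,1,\bot\}$ and $\iota \in I$, to a state and an operation. It never chooses $\mathsf{deq}$ when $f = \bot$.*

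The machine starts with $X_0 = \varepsilon$. If $q_j$ is not halting and the next input letter is $\iota_j$, then

$$(q_{j+1},o_j) = \delta(q_j,\mathrm{front}(X_j),\iota_j), \qquad X_{j+1} = o_j(X_j).$$

At least half of the first $j$ operations are enqueues, so

$$j/2 \leq |X_j| \leq j. \tag{1}$$

We call $M$ *autonomous* if $I = \{\#\}$. An autonomous machine has a single computation.

Queue machines simulate Turing machines in the standard way (see, e.g., [21]): the queue holds an encoded configuration and is rotated once per simulated step. Thus, from a Turing machine and an input, we can build in polynomial time an autonomous queue machine that halts exactly when the Turing machine does, with polynomial slowdown.

### 3.2 Histories

Let $\Sigma = \{0,1,\circ\} \cup I$. For a tape $X$, let $X^{[j]}$ be $X$ if $j$ is even and $X^R$ if $j$ is odd.

▶ **Definition 4** (History and depth). *A* history of rank $t$ *is a word*

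$$X_0^{[0]}\,\iota_0\;X_1^{[1]}\,\iota_1 \cdots X_{t-1}^{[t-1]}\,\iota_{t-1}$$

*arising from $t$ steps of $M$. It is* final *if $q_t$ is halting. The* depth *$d(w)$ of a word $w \in \Sigma^*$ is the largest rank of a history that is a prefix of $w$.*

The empty word is the history of rank $0$, so every word has a depth. A history determines its input letters, and hence $q_t$ and $X_t$. If it is final, no other history extends it. Otherwise its extensions of rank $t+1$ are obtained by appending a word of $X_t^{[t]}I$.

We partition $\Sigma^*$ into three languages:

$$Z = \{w \mid \text{some final history is a prefix of } w\},$$

$$E_\pi = \{w \notin Z \mid d(w) \equiv \pi \pmod 2\} \qquad (\pi = 0,1).$$

## 4 Trust or Challenge: A Pushdown Automaton for $E_\pi$

Call the factor $X_j^{[j]}\iota_j$ *block $j$*. The automaton for $E_\pi$ *owns* the blocks with $j \equiv \pi \pmod 2$. Its task is to accept when the first wrong block is one of its own.

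The automaton never verifies a block that it owns. It pushes that block onto the stack on trust, and uses it to verify the following block. This is safe: if a trusted block is the first wrong one, then the word belongs to $E_\pi$, and nothing the automaton does afterwards can cause a false acceptance.

The automaton must also be able to notice an error in a block that it owns. It cannot use the preceding block for this, because its stack was being popped while that block was read. Instead it keeps, at the bottom of its stack, a *log* $\lambda$ of the operations performed so far, with the latest on top. We write $X(\lambda)$ for the tape obtained by applying $\lambda$ to $\varepsilon$, when this is defined. Comparing a block with $X(\lambda)$ destroys the log, but one comparison is all that is needed.

Figure 1 defines the automaton $P_{\pi,v}$. The *verdict* $v \in \{\text{accept},\text{reject}\}$ says what to do when $M$ halts, regardless of the remaining input. At a *checkpoint* $(q,\lambda)$, the finite control holds $q$ and the stack holds exactly $\lambda$.

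```
Start.  If π = 0, enter checkpoint (q0, ε).
        If π = 1, read a letter ι ∈ I, let (q, o) = δ(q0, ⊥, ι),
        and enter checkpoint (q, o).

At checkpoint (q, λ): if q is halting, give verdict v.
Otherwise choose nondeterministically between Challenge and Trust.

Challenge.
   Accept iff the unread input has no prefix in X(λ)^[π] I.

Trust.
   1. Read X^[π] ι, for any tape X and any ι ∈ I, pushing X^[π].
   2. Let (q', o) = δ(q, front(X), ι).
      If q' is halting, give verdict v.
   3. Pop X^[π] while reading o(X)^[π+1] ι', for any ι' ∈ I.
   4. Let (q'', o') = δ(q', front(o(X)), ι').
      Enter checkpoint (q'', λ o o').
```

**Figure 1** The automaton $P_{\pi,v}$. A read that does not find the required word rejects.

### 4.1 Example

Suppose that an autonomous machine begins with $\mathsf{enq}_1,\mathsf{enq}_0,\mathsf{deq},\mathsf{enq}_1$ and does not halt. Its first four tapes are $\varepsilon$, $1$, $10$ and $\circ 0$. Compare its history $h$ of rank $4$ with a word $w$ of depth $2$:

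$$h = \#\;\;1\#\;\;10\#\;\;0{\circ}\#, \qquad\qquad w = \#\;\;1\#\;\;11\#\;\;1{\circ}\#.$$

On $w$, the automaton $P_{0,v}$ trusts block $0$, verifies block $1$, and reaches a checkpoint with log $\mathsf{enq}_1\mathsf{enq}_0$. The log predicts $10$, so a challenge accepts.

The automaton $P_{1,v}$ reaches its first checkpoint with log $\mathsf{enq}_1$. A challenge fails because block $1$ is correct. If it trusts block $1$, it expects $10$ next and finds $11$. All its runs therefore reject.

## 5 Correctness of the Construction

We first check that a single stack suffices for the steps in Figure 1.

▶ **Lemma 5** (Implementation). *A nondeterministic pushdown automaton, constructible from $M$ in polynomial time, implements Start and Trust. It also implements Challenge whenever $X(\lambda)$ is defined.*

**Proof.** In either orientation, the tapes form a regular language and the front of a tape can be found in the finite control. This handles Start and steps 1, 2 and 4 of Trust.

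In step 3, popping produces the letters of $X^{[\pi+1]}$ in order. The word $o(X)^{[\pi+1]}$ differs from this by one edit. Either a letter is added at one end, or the first or last binary letter is changed to $\circ$. The finite control makes this edit with one symbol of lookahead and compares the result with the input.

For Challenge, let $\lambda$ contain $d$ dequeues, and let $\sigma_1,\dots,\sigma_e$ be its enqueued letters in order. Then

$$X(\lambda) = \circ^d\sigma_{d+1}\cdots\sigma_e.$$

Let $Y$ be the longest prefix of the unread input that contains no letter of $I$. Consider four conditions:

1. $Y$ is not followed by a letter of $I$, or is not of the form $X^{[\pi]}$ for a tape $X$.
2. $|Y| \neq e$.
3. The number of letters $\circ$ in $Y$ is not $d$.
4. For some $i \leq \min(|Y|,e)$, the $i$th letter of $Y$ is binary and differs from $\sigma_i$ (if $\pi = 0$) or from $\sigma_{e+1-i}$ (if $\pi = 1$).

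The unread input has a prefix in $X(\lambda)^{[\pi]}I$ exactly when all four conditions fail. So the automaton guesses one condition and verifies it.

Condition 1 is regular. For condition 2, it pops one enqueue entry per letter of $Y$, discarding the other entries. For condition 3, it pops one dequeue entry per letter $\circ$. For condition 4 with $\pi = 1$, it pops one enqueue entry per letter and compares them.

For condition 4 with $\pi = 0$, it first pops down to and including a guessed enqueue entry, without reading input, and remembers the letter $\sigma_i$ of that entry. Exactly $i-1$ enqueue entries remain. It pops one per letter of $Y$, and compares the next letter with $\sigma_i$. ◀

The behaviour of Challenge when $X(\lambda)$ is undefined will play no role.

Fix an input word $w$. A checkpoint $(q,\lambda)$ is *faithful of rank $t$* if $t \equiv \pi \pmod 2$, the input read so far is a history of rank $t$, and $q = q_t$ and $\lambda = o_0\cdots o_{t-1}$ for that history. In particular, $t \leq d(w)$.

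▶ **Lemma 6** (Faithful checkpoints). *At a faithful checkpoint of rank $t$ with $q_t$ non-halting, the following hold.*

1. *Challenge can accept if and only if $d(w) = t$.*
2. *If $d(w) > t$ and $q_{t+1}$ is halting, Trust gives the verdict $v$.*
3. *If $d(w) = t+1$ and $q_{t+1}$ is not halting, Trust rejects.*
4. *If $d(w) \geq t+2$, Trust leads to the faithful checkpoint of rank $t+2$.*

**Proof.** We have $X(\lambda) = X_t$. The unread input has a prefix in $X_t^{[t]}I$ exactly when $d(w) > t$. This gives (1).

If $d(w) > t$, step 1 of Trust necessarily reads $X_t^{[t]}\iota_t$, so step 2 computes $q_{t+1}$ and $o_t$. This gives (2). If $q_{t+1}$ is not halting, step 3 requires a word of $X_{t+1}^{[t+1]}I$, which is present exactly when $d(w) \geq t+2$. In that case step 4 computes $q_{t+2}$ and $o_{t+1}$. This gives (3) and (4). ◀

▶ **Theorem 7** (First-error theorem). *From a queue machine one can construct, in polynomial time, context-free grammars for $E_0$, $E_1$, $E_0 \cup Z$ and $E_1 \cup Z$.*

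**Proof.** We show that $P_{\pi,\text{reject}}$ accepts $E_\pi$ and that $P_{\pi,\text{accept}}$ accepts $E_\pi \cup Z$. The usual polynomial translation then gives the grammars.

Fix $w$ and let $d = d(w)$. If $\pi = 1$ and $d = 0$, then $w \in E_0$ and Start correctly rejects. Otherwise Start reaches the faithful checkpoint of rank $\pi$. We apply Lemma 6 in three cases.

- *$w \in E_\pi$.* None of $q_0,\dots,q_d$ is halting. By (4), repeated Trust reaches the faithful checkpoint of rank $d$. By (1), Challenge accepts there.
- *$w \in E_{1-\pi}$.* Again none of $q_0,\dots,q_d$ is halting. By induction using (3) and (4), every reachable checkpoint is faithful of rank at most $d-1$, no verdict is given, and Trust rejects at rank $d-1$. By (1), every challenge fails. So no run accepts.
- *$w \in Z$.* Now $q_d$ is halting and the earlier states are not. By induction using (2) and (4), every reachable checkpoint is faithful. Challenges are available only at ranks below $d$, and they fail by (1). Repeated Trust reaches $q_d$, either at a checkpoint or in step 2, and gives the verdict $v$. ◀

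### 5.1 Undecidability

Theorem 7 provides two complete context-free teachers:

$$T_M = (E_0,\;E_1 \cup Z), \qquad T'_M = (E_0 \cup Z,\;E_1).$$

To analyse them we use two classical results. If a language has an unambiguous grammar and contains $\ell_n$ words of length $n$, then $\sum_n \ell_n z^n$ is algebraic [7]. An algebraic power series whose coefficients lie in $\{0,1\}$ is rational [9], so its coefficients are ultimately periodic. Our use of these results follows [2].

▶ **Lemma 8.** *Let $M$ be autonomous.*

1. *If $M$ halts after $t$ steps, then $E_0$ is regular, and its minimal DFA has at least $t$ and at most $t(t+1)/2+2$ states.*
2. *If $M$ does not halt, then neither $E_0$ nor its complement has an unambiguous grammar. In particular, $E_0$ is not regular.*

**Proof.** (1) Let $h_j$ be the history of rank $j$, and let $h = h_t$. If a word is not a proper prefix of $h$, then it and all its extensions lie in the same one of $E_0$, $E_1$ and $Z$. Thus one state per proper prefix of $h$, together with two sinks, suffices. By Equation (1), $|h| \leq t(t+1)/2$.

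For the lower bound, assume $t \geq 2$. Call a word *open* if it is a prefix both of a word in $E_0$ and of a word outside $E_0$. Open words are prefixes of $h$, and prefixes of open words are open. So the open words are exactly the prefixes of a longest one, $p$. Exactly one of $h_{t-2}$ and $h_{t-1}$ lies in $E_0$, so $h_{t-2}$ is open and $|p| \geq t-2$.

For an open word $u$, the longest $e$ such that $ue$ is open has length $|p|-|u|$. This length depends only on the class of $u$ under $\equiv_{E_0}$. Hence the open words occupy at least $t-1$ classes, and the other words occupy at least one more.

(2) Here $Z$ is empty, and all histories are prefixes of one infinite word $h$. Let $p_n$ be its prefix of length $n$. Let $c_n = 1$ if $p_n \in E_0$, and $c_n = 0$ otherwise. Let $\ell_n$ count the words of length $n$ in $E_0$.

The alphabet has four letters. A word of length $n$ other than $p_n$ has the same depth as its four one-letter extensions. The word $p_n$ has the same depth as its three extensions other than $p_{n+1}$. Therefore

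$$\ell_{n+1} = 4(\ell_n-c_n)+3c_n+c_{n+1}.$$

Since $\ell_0 = c_0$, we obtain

$$(1-4z)\sum_n \ell_n z^n = (1-z)\sum_n c_n z^n.$$

If $E_0$ or its complement had an unambiguous grammar, the left side would be algebraic, and $(c_n)$ would be ultimately periodic. But $(c_n)$ consists of alternating runs of ones and zeros, and run $j$ has length $|X_j|+1$. By Equation (1) these lengths are unbounded, a contradiction. ◀

▶ **Theorem 9** (Main theorem). *For complete context-free teachers over a four-letter alphabet:*

1. *It is undecidable whether $L_+$ is regular. Equivalently, it is undecidable whether $\mathtt{L}^\star$ or $\mathtt{L}^\star_\square$ terminates.*
2. *When $L_+$ is regular, the number of states of its minimal DFA is not bounded by any computable function of the size of the teacher.*
3. *It is undecidable whether two such teachers are equal, even if the positive examples of one are known to be contained in those of the other.*

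**Proof.** Let $M$ be autonomous. By Lemma 8, $T_M$ is regular exactly when $M$ halts, which proves (1). By Lemma 8(1), a computable bound as in (2) would bound the running time of every halting $M$, and so would decide the halting problem. For (3), $T_M = T'_M$ exactly when $Z$ is empty, that is, when $M$ does not halt. ◀

▶ **Remark 10.** Two letters suffice. Fix a bijection $\{a,b\}^2 \to \Sigma$ and decode binary words two letters at a time, ignoring an unpaired last letter. Taking preimages under this finite-state decoding effectively preserves context-freeness and complements. It preserves and reflects regularity and equality, and cannot decrease the size of the minimal DFA.

### 5.2 Bounding the Number of States

In practice one might stop the Learner after a chosen number of states. The next result shows that access to both grammars improves on Proposition 2 by at most a polynomial in the worst case.

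▶ **Theorem 11.** *Given a complete context-free teacher of size $g$ and a number $n$ in binary, deciding whether $L_+$ has a DFA with at most $n$ states is EXPTIME-complete. Moreover, for some $\eta > 0$, no deterministic algorithm solves the problem in time $n^\eta g^{O(1)}$.*

**Proof.** The upper bound is Proposition 2.

Let $A$ be decidable in time $2^{p(|x|)}$ for a polynomial $p$. From $x$ we build, in polynomial time, an autonomous machine $M$ that halts if $x \in A$ and runs forever otherwise. If it halts, it does so within $t = 2^{c(p(|x|)+|x|+1)}$ steps, where $c$ depends only on $A$. Put $n = t(t+1)/2+2$. By Lemma 8, $x \in A$ exactly when the positive examples of $T_M$ have a DFA with at most $n$ states.

For the last claim, the time hierarchy theorem gives a language $A$ decidable in time $2^{O(|x|)}$ but not in time $O(2^{|x|})$. For this $A$ we have $g = |x|^{O(1)}$ and $n = O(2^{c'|x|})$ for a constant $c'$. Take $\eta = 1/(2c')$. ◀

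## 6 Replacing Validity by Distinguish

A Distinguish query mentions only two words, which suggests that it is easier to answer than Validity. For context-free teachers the opposite holds, even without blanks.

▶ **Theorem 12.** *There is a fixed context-free language $L$, with context-free complement, such that $\equiv_L$ is undecidable. Hence no algorithm answers the Distinguish queries of the complete teacher $(L,\Sigma^* \setminus L)$.*

**Proof.** Fix a Turing machine $U$ whose halting problem on unary inputs is undecidable. Let $M$ have input alphabet $I = \{\#,\$\}$. It enqueues a $1$ for each initial $\$$, and a $0$ on reading the first $\#$. Having read $\$^n\#$, it ignores the values of further input letters and simulates $U$ on $n$. Define

$$L = 0\,E_0 \;\cup\; 1\,(E_0 \cup Z).$$

The complement of $L$ consists of $0(E_1 \cup Z)$, $1E_1$, and the words that begin with neither $0$ nor $1$. Both languages are context-free by Theorem 7.

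Let $s_n$ be the history of $M$ on input $\$^n\#$. It is computable from $n$. We have $0s_n \not\equiv_L 1s_n$ exactly when some word of $Z$ begins with $s_n$. No proper prefix of $s_n$ is a final history, so this happens exactly when $s_n$ extends to a final history, that is, when $U$ halts on $n$. ◀

Now suppose that Distinguish is available as an oracle. Moeller et al. prove termination for finite example sets, and observe that their procedure can diverge on $L_+ = (aa)^*$ and $L_- = (aaaa)^*a$. We determine the exact range of the query.

▶ **Theorem 13** (Termination with Distinguish). *Consider deterministic learners that use only membership and Distinguish queries.*

1. *Some such learner returns a minimum-size valid DFA for every regular teacher $T$. It makes $O(|\Sigma|K^2)$ queries, where $K$ is the number of distinct maps $T_s\colon e \mapsto T(se)$.*
2. *If such a learner never returns an invalid DFA on a regular teacher, whichever correct answers it receives, then it never terminates on a non-regular teacher.*

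**Proof.** (1) A Distinguish query with empty exclusion set tests whether $T_s = T_{s'}$. Start with $S = \{\varepsilon\}$. For each $s \in S$ and each letter $a$, compare $sa$ with the members of $S$, and add it to $S$ if it matches none. Since $|S| \leq K$, this ends after at most $|\Sigma|K^2$ comparisons. The matches, together with membership queries on $S$, give a finite automaton with outputs that computes $T$. A smallest valid DFA can then be found by exhaustive search, with no further queries.

(2) Suppose the learner stops with output $H$ on a non-regular teacher $T$. Let $\mathcal{N}$ be the finite set of pairs $(s,s')$ for which some Distinguish query returned None. Choose $m$ larger than the length of every word in every exclusion set used.

Let $\approx$ be the least equivalence relation such that $se \approx s'e$ whenever $(s,s') \in \mathcal{N}$ and $|e| \geq m$. Then $T$ is constant on each class. Moreover, $\approx$ is reachability under the finitely many prefix-rewriting rules $sf \leftrightarrow s'f$ with $(s,s') \in \mathcal{N}$ and $|f| = m$. The words reachable from a given word under finitely many prefix-rewriting rules form a regular language [5], so each class is regular. Since $T$ is not regular, there are infinitely many classes.

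Let $F$ be the finite set consisting of:

- the words submitted as membership queries;
- the words $se$ and $s'e$, for each query on $s,s'$ that returned $e$;
- the words $se$ and $s'e$, for $(s,s') \in \mathcal{N}$ and $|e| < m$.

Choose a word $w$ whose class is disjoint from $F$. Define $T'$ to agree with $T$ on the classes that meet $F$. On the class of $w$, let $T'$ be $-$ if $H$ accepts $w$, and $+$ otherwise. Elsewhere let $T'$ be $\square$.

The teacher $T'$ is regular, is constant on classes, and agrees with $T$ on $F$. Hence every answer in the run is also correct for $T'$. But $H$ is invalid for $T'$, a contradiction. ◀

▶ **Corollary 14.** *On separable teachers, neither Validity nor Distinguish can be simulated by an algorithm that uses the other together with membership queries.*

**Proof.** For $L$ as in Theorem 12, the separable teacher $(L,\varnothing)$ has computable membership and Validity queries, but not Distinguish queries. Conversely, suppose Distinguish could simulate Validity. Then $\mathtt{L}^\star_\square$ would yield a learner that terminates correctly on all separable teachers. These include the non-regular teacher $(\{a^nb^n \mid n>0\},\{b^na^n \mid n>0\})$ of [19], contradicting Theorem 13(2). ◀

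## 7 Replacing Validity by Other Queries

Each query considered so far asks the Teacher to exhibit finitely many labels of a specified kind. We now allow every query of this form.

A *patch* is a partial map $\rho$ from $\Sigma^*$ to $\{+,-,\square\}$ with finite domain. It *respects* a DFA $H$ if $H$ accepts the words that $\rho$ labels $+$ and rejects those it labels $-$.

▶ **Definition 15** (Witness query). *A* witness query *is a set $W$ of patches. A teacher $T$ answers with any member of $W$ that $T$ extends, or with None if there is no such member. A deterministic learner using witness queries is* total *if, on every separable teacher and for every choice of correct answers, it terminates with a valid DFA.*

Membership asks for one of the three patches with domain $\{w\}$. Validity asks for a one-word patch that does not respect $H$. Distinguish asks for a patch that gives different labels to $se$ and $s'e$ for some $e \notin E$. The containment queries of Chen et al. [6] also have this form. Note that a total learner need not return a minimum-size DFA.

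▶ **Theorem 16** (Validity is unavoidable). *For every total learner and every DFA $H$, there are a patch $\rho$ respecting $H$ and finitely many queries $W_1,\dots,W_r$ of the learner with the following property. For every separable teacher $T$ extending $\rho$,*

$$H \text{ is valid for } T \iff T \text{ answers None to all of } W_1,\dots,W_r.$$

**Proof.** We answer the learner while maintaining a patch that respects $H$, initially empty. On a query $W$, suppose some $\sigma \in W$ respects $H$ and agrees with the current patch on their common domain. Then we return $\sigma$ and add it to the patch. Otherwise we return None.

Let $T$ be any teacher that extends all the patches we build and for which $H$ is valid. We claim that all our answers are correct for $T$. This is clear for the returned patches. If $T$ extends some $\sigma \in W$, then $\sigma$ respects $H$ and agrees with every patch we build, so we did not answer None to $W$.

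One such $T$ is the union of our patches, extended by $\square$. It is separable, so the learner terminates. Let $H'$ be its output, let $\rho$ be the final patch, and let $W_1,\dots,W_r$ be the queries answered None. The claim gives the implication from left to right.

Next apply the claim to the teacher that extends $\rho$ and labels every other word as $H$ does. The output $H'$ must be valid for this teacher. So $H'$ and $H$ agree outside the domain of $\rho$.

Finally, suppose that a separable $T$ extends $\rho$ and answers None to every $W_i$. Our run is then a correct run for $T$, so $H'$ is valid for $T$. Thus $H$ classifies all examples outside the domain of $\rho$ correctly. It does so inside the domain because $\rho$ respects $H$. ◀

This gives a simulation of Validity if the Learner may pose its queries hypothetically. Write $T[\rho]$ for $T$ with its labels overwritten by $\rho$. If $T$ is separable, so is $T[\rho]$.

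▶ **Corollary 17.** *Suppose a total learner is an algorithm whose queries have finite names, from which "$\sigma \in W$" is decidable. Then some algorithm answers Validity queries for every separable $T$, using membership queries to $T$ and the learner's queries to teachers of the form $T[\rho]$.*

**Proof.** Given $H$, enumerate the pairs consisting of a patch $\rho$ and a terminating run of the learner such that:

- each returned patch belongs to its query and is contained in $\rho$;
- the output agrees with $H$ outside the domain of $\rho$.

Both conditions are decidable. For each pair, check that $T[\rho]$ answers None wherever the run did, and that $H$ is correct on the examples of $T$ in the domain of $\rho$.

If both checks pass, the run is correct for $T[\rho]$. Its output is then valid for $T[\rho]$, and so $H$ is valid for $T$. Conversely, if $H$ is valid for $T$, the pair built in the proof of Theorem 16 passes. In parallel, search for a counterexample using membership queries. Exactly one of the two searches succeeds. ◀

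▶ **Remark 18.** The patches cannot be omitted. Consider the query that takes a patch $\rho$ and a smallest DFA that $\rho$ respects, and asks for $\rho$ extended by one counterexample. It supports a total learner, which always proposes a smallest DFA consistent with the counterexamples so far. But on $((aa)^*,\varnothing)$, any finite set of answers to this query and to membership queries remains correct after a sufficiently long word of odd length is made positive. So these queries cannot confirm the hypothesis $(aa)^*$. In this literal sense a weaker query exists. Theorem 16 shows that, among witness queries, any such weakening disappears once finitely many labels are fixed.

## 8 Related Work

**Learning separators.** Leucker and Neider [17] survey learning from teachers that may decline to answer. Chen et al. [6] learn separators of regular languages using containment queries. Our framework, the Distinguish query and the question studied in Section 7 come from Moeller et al. [19]. Laumen, Snel and Vaandrager [16] give a more recent learner for membership and Validity queries, which is faster in experiments.

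**Regular separability.** Undecidability for context-free languages is due to Szymanski and Williams [23] and Hunt [13]. It has been extended to visibly pushdown languages [15] and to one-counter languages [8]. A recent result shows that it is undecidable whether a finite automaton can validate XML documents that are promised to be well formed [25]. There the ill-formed words are still blank. Theorem 9 removes the blanks entirely.

**Languages given with their complements.** Context-free languages with context-free complements were studied by Ilie et al. [14]. The closest earlier work is that of Fernau, Kutrib and Wendlandt [10] on self-verifying pushdown automata, which are equivalent to complete context-free teachers. They prove non-recursive trade-offs from nondeterministic to self-verifying pushdown automata, and from self-verifying to deterministic ones. Theorem 9 shows that regularity and equivalence are undecidable for their model, and that the trade-off to *finite* automata is non-recursive. Meyer and Fischer [18] proved that last trade-off for a single grammar, without one for the complement. In contrast, deterministic pushdown automata have decidable regularity with a doubly exponential trade-off [22, 24], and decidable equivalence [20].

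**Techniques.** Writing alternate configurations backwards is a classical device [12]. Refuting a block by counting what precedes it is the idea behind Goldstine's language (see [11]). Autebert, Flajolet and Gabarró [2] study context-free languages of words that fail to be prefixes of an infinite word. Such constructions certify that an error occurs somewhere. Our addition is to combine a log with the verification of alternate blocks, which certifies the parity of the first error. The proof of Theorem 16 is a finite-extension argument in the style of the locking sequences of Blum and Blum [4].

## 9 Discussion

A pair of complementary grammars gives a teacher that knows every word and decides equivalence with any DFA in polynomial time. Even so, it is undecidable whether learning from this teacher will finish, and there is no computable bound on the size of the result.

Our automata use the stack in two ways, for the log and for the trusted block. We do not know whether regularity is decidable when both languages are given by one-counter automata, or both by linear grammars. The construction also says nothing about unambiguous grammars, since by Lemma 8 its non-regular instances are inherently ambiguous. Finally, Theorem 16 covers only queries with finite witnesses. It leaves open the power of queries about, for example, whether a hypothesis makes infinitely many errors.
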